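# A Short Proof of the Error Bound for the Global Active Subspace Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error bound of Yue and Ökten for the global active subspace method. The proof joins two sample points by a path that changes one unimportant coordinate at a time, and applies the Cauchy–Schwarz inequality once. It needs no Sobol' indices, ANOVA decomposition or Taylor expansion. For Gaussian inputs it gives the original bound with a smaller Monte Carlo factor and with the truncation term divided by the dimension. For other input distributions it gives the same bound with an explicit correction to one constant, and an example shows that a correction is necessary.

## 1. Introduction

The global active subspace (GAS) method was proposed by Yue and Ökten [13] as a derivative-free counterpart of the active subspace method of Constantine et al. [2]. It selects important directions from the second moment matrix of divided differences, averages the function over the other directions, and fits a surrogate model to the average. Error bounds for the gradient-based method rest on Poincaré inequalities (see Constantine et al. [2], Teixeira Parente et al. [11], Zahm et al. [15]). For the GAS method, the main result is the bound on the surrogate error in Theorem 3.6 of [13].

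That bound is proved through one lemma and four preliminary theorems. Taylor expansions compare divided differences in three coordinate systems. The variance is controlled by the fact that the upper Sobol' indices sum to at least one (Sobol' [9]), which is the inequality of Efron and Stein [5]. A later revision of [13] restricts the theory to Gaussian inputs and still works with Taylor remainders and Sobol' indices. Yue and Ökten [14] give related bounds for individual indices.

In this paper we replace these tools by one telescoping sum. The sum is classical. It underlies the discrete gradient of Itoh and Abe [6], and its path is a one-at-a-time trajectory as in Morris [8]. Bounding a variance by the Cauchy–Schwarz inequality along paths is also familiar from Diaconis and Stroock [4]. Our observation is that the radius in the GAS bound controls all steps of the path simultaneously, so this elementary estimate already gives the required constant.

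Section 2 fixes the notation and states the bound, and Section 3 contains the whole proof. The remaining material is not needed for that proof. Section 4 shortens the companion result on estimating the subspace, Section 5 gives two examples on the limits of the statement, and Section 6 concludes.

## 2. Global Active Subspace Method

In this section we recall the method and the constants in its error bound. The norm of a vector is Euclidean, and the norm of a matrix is spectral.

### 2.1. Divided Differences and Important Directions

Let $z$ and $v$ be independent random vectors with a common density on $\Omega\subseteq\mathbb R^d$. The GAS algorithm uses $z\sim\mathcal N(0,I_d)$, but we do not assume this yet. Let $f$ be a Borel function with $\mathrm E[f(z)^2]<\infty$. Since rotated differences may leave $\Omega$, we take $f$ to be defined on $\mathbb R^d$.

For a unit vector $u$, put
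$$
D_uf=\frac{f(z+tu)-f(z)}{t},\qquad t=u^T(v-z).\tag{2.1}
$$
A difference quotient with zero step is read as $0$. If $W$ has orthonormal columns, $D_Wf$ is the vector with one entry $D_uf$ for each column $u$ of $W$. We assume that the vectors $D_Wf$ used below are square-integrable, so that the constants are defined. This holds, for example, when $f$ is Lipschitz.

The GAS matrix and its eigenvalue decomposition are
$$
C=\mathrm E[(D_If)(D_If)^T]=U\Lambda U^T,\qquad \lambda_1\ge\dots\ge\lambda_d\ge0 .
$$
Write $U=[U_1\ U_2]$, where $U_1$ has $d_1<d$ columns, and set
$$
\ell_1=\lambda_1+\dots+\lambda_{d_1},\qquad \ell_2=\lambda_{d_1+1}+\dots+\lambda_d .
$$
Let $\hat U=[\hat U_1\ \hat U_2]$ be a fixed orthogonal matrix that estimates $U$, and let $\hat w_1=\hat U_1^Tz$. In [13], the vectors $D_{U_1}f$, $D_{U_2}f$, $D_{\hat U_2}f$ are written $D_{w_1}f$, $D_{w_2}f$, $D_{\hat w_2}f$.

### 2.2. The Surrogate Model

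The reduced function and its Monte Carlo estimate are
$$
\hat F_{gas}=\mathrm E[f(z)\mid\hat w_1],\qquad 
\hat F_{mc}=\frac1{N_1}\sum_{i=1}^{N_1}f(z^{(i)}),
$$
where, given $\hat w_1$, the points $z,z^{(1)},\dots,z^{(N_1)}$ are independent and identically distributed. As in [13], mean squared errors are averaged over the Monte Carlo sample as well as over $z$. Teixeira Parente [10] discusses this convention.

**Assumption 2.1.** The surrogate model $\hat F_{sgt}$ satisfies $\mathrm E[(\hat F_{sgt}-\hat F_{mc})^2]^{1/2}\le\kappa_1$.

### 2.3. Statement of the Error Bound

Let $\Omega'\subseteq\Omega$ be a bounded Borel set with diameter $2R$ and probability $1-\delta$, where $0\le\delta<1$. Put
$$
\kappa_2=\frac{d(2\delta-\delta^2)}2\sup_{x,y\in\Omega}(f(x)-f(y))^2 .
$$
Suppose that $\|U_1^T\hat U_2\|\le\epsilon$. (In [13] the same letter is used for $\delta$ and $\epsilon$. We allow them to differ.) Define
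$$
\begin{aligned}
C_{U_j}&=\mathrm E\|D_{U_j}f\|^2-\ell_j,\qquad j=1,2,\\
a&=\epsilon\sqrt{\ell_1}+\sqrt{\ell_2},\qquad b=\epsilon\sqrt{|C_{U_1}|}+\sqrt{|C_{U_2}|},\\
Y&=\hat U_2^TU_1\,D_{U_1}f+\hat U_2^TU_2\,D_{U_2}f,\\
C_{U,D}&=\mathrm E\|D_{\hat U_2}f\|^2-\mathrm E\|Y\|^2+2ab+b^2 .
\end{aligned}\tag{2.2}
$$
Theorem 3.6 of [13] asserts that, under Assumption 2.1,
$$
\mathrm E[(\hat F_{sgt}-f)^2]^{1/2}\le\Big(1+\frac1{\sqrt{N_1}}\Big)\big(2R^2a^2+2R^2C_{U,D}+\kappa_2\big)^{1/2}+\kappa_1.\tag{2.3}
$$

**Remark 2.2.** The constants in Eqn. (2.2) are exactly those of [13]. There $C_{U,D}=C'_{U,D}+2ab+b^2$, and each of $C_{U_1},C_{U_2},C'_{U,D}$ is defined in the form
$$
\mathrm E[2p^Tr+\|r\|^2]=\mathrm E\|p+r\|^2-\mathrm E\|p\|^2,
$$
with $r$ written in terms of Taylor remainders. For $C_{U_j}$ one has $p=U_j^TD_If$ and $p+r=D_{U_j}f$, and $\mathrm E\|p\|^2=\operatorname{trace}(U_j^TCU_j)=\ell_j$. For $C'_{U,D}$ one has $p=Y$ and $p+r=D_{\hat U_2}f$.

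## 3. Error Analysis

In this section we prove a sharper form of Eqn. (2.3). The argument uses two objects.

- **A second point.** Given $\hat w_1$, let $z'$ be an independent copy of $z$. Then $z'-z$ lies in the span of the columns $q_1,\dots,q_m$ of $\hat U_2$, where $m=d-d_1$.
- **A path from $z$ to $z'$.** Put $t_k=q_k^T(z'-z)$, $x_0=z$ and $x_k=x_{k-1}+t_kq_k$, so that $x_m=z'$. Let $S$ be the vector of slopes $S_k=(f(x_k)-f(x_{k-1}))/t_k$.

**Theorem 3.1.** *Let $V=\mathrm E[(\hat F_{gas}-f)^2]$. For every input distribution,*
$$
\mathrm E[(\hat F_{mc}-f)^2]=\Big(1+\frac1{N_1}\Big)V
\qquad\text{and}\qquad
V\le 2R^2\,\mathrm E\|S\|^2+\frac{\kappa_2}d .
$$

*Proof.* Given $\hat w_1$, both $f(z')$ and the terms of $\hat F_{mc}$ are independent copies of $f(z)$, whose conditional variance has mean $V$. Variances of independent terms add. This gives the first claim, and also
$$
V=\tfrac12\,\mathrm E[(f(z')-f(z))^2].
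$$
Since the $q_k$ are orthonormal, $\sum_k t_k^2=\|z'-z\|^2$. Telescoping and the Cauchy–Schwarz inequality therefore give
$$
(f(z')-f(z))^2=\Big(\sum_{k=1}^m t_kS_k\Big)^2\le\|z'-z\|^2\,\|S\|^2.\tag{3.1}
$$
The right-hand side is at most $4R^2\|S\|^2$ when $z,z'\in\Omega'$. This event has probability $\mathrm E[P(z\in\Omega'\mid\hat w_1)^2]\ge(1-\delta)^2$. Its complement thus contributes at most
$$
\tfrac12(2\delta-\delta^2)\sup_{x,y\in\Omega}(f(x)-f(y))^2=\kappa_2/d
$$
to $V$. ∎

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $\|U_1^T\hat U_2\|\le\epsilon$. If $z\sim\mathcal N(\mu,\sigma^2I_d)$, or more generally if $\hat U^Tz$ has independent components, then*
$$
\mathrm E[(\hat F_{sgt}-f)^2]^{1/2}\le\sqrt{1+\frac1{N_1}}\,\Big(2R^2a^2+2R^2C_{U,D}+\frac{\kappa_2}d\Big)^{1/2}+\kappa_1.\tag{3.2}
$$
*In particular, Eqn. (2.3) holds. For an arbitrary input distribution, Eqn. (3.2) holds with $C_{U,D}+\Delta$ in place of $C_{U,D}$, where $\Delta=\mathrm E\|S\|^2-\mathrm E\|D_{\hat U_2}f\|^2$.*

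*Proof.* We have $\|Y\|\le\epsilon\|D_{U_1}f\|+\|D_{U_2}f\|$. The triangle inequality in $L^2$ gives
$$
(\mathrm E\|Y\|^2)^{1/2}\le\epsilon\sqrt{\ell_1+C_{U_1}}+\sqrt{\ell_2+C_{U_2}}\le a+b .
$$
By the definition of $C_{U,D}$, the square of this inequality reads
$$
\mathrm E\|D_{\hat U_2}f\|^2\le a^2+C_{U,D}.\tag{3.3}
$$
Hence $\mathrm E\|S\|^2\le a^2+C_{U,D}+\Delta$. Insert this in Theorem 3.1, take square roots, and add $\kappa_1$ by the triangle inequality. This proves the last assertion.

It remains to show that $\Delta=0$ when $\hat U^Tz$ has independent components. In that case we may take $z'=\hat U_1\hat U_1^Tz+\hat U_2\hat U_2^Tv$. In the basis $\hat U$, the point $x_{k-1}$ takes its coordinates along $q_1,\dots,q_{k-1}$ from $v$, and all the others from $z$. So $x_{k-1}$ has the distribution of $z$ and is independent of $q_k^Tv$. Now $S_k$ is the same function of $(x_{k-1},q_k^Tv)$ as $D_{q_k}f$ is of $(z,q_k^Tv)$. Thus $\mathrm E[S_k^2]=\mathrm E[(D_{q_k}f)^2]$ for every $k$, and $\Delta=0$. ∎

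**Remark 3.3.** Applied to the undivided increments $f(x_k)-f(x_{k-1})$, the Cauchy–Schwarz inequality costs a factor $m$, which the Efron–Stein inequality avoids (see Baslingker and Virág [1] for a recent comparison). The proof in [13] uses the latter inequality and then bounds each squared step separately by $4R^2$. But $2R$ is a Euclidean diameter, so $4R^2$ bounds the *sum* of the squared steps. This is why Eqn. (3.1) suffices. It also lets us truncate once rather than once per coordinate, which removes the factor $d$ from $\kappa_2$.

The two variance identities in the proof of Theorem 3.1 are standard. See Sobol' [9] and Zahm et al. [15].

**Remark 3.4.** The four preliminary theorems of [13] follow as by-products. Its Theorem 3.5 is implied by the identity in our Theorem 3.1. For Gaussian inputs, its Theorem 3.4 follows from our Theorem 3.1, Eqn. (3.3) and $\Delta=0$. Taking $\hat U=U$ gives $V\le2R^2(\ell_2+C_{U_2})+\kappa_2/d$, which implies its Theorem 3.2. Taking $\hat U=I$ and $d_1=0$, so that there is no conditioning, gives its Theorem 3.1 for every product distribution.

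## 4. Estimation of the Global Active Subspace

In this section we turn to the hypothesis $\|U_1^T\hat U_2\|\le\epsilon$. Theorem 4.4 of [13] justifies it with two applications of the matrix Bernstein inequality and a perturbation theorem for invariant subspaces. We use Chebyshev's inequality and a direct calculation that goes back to Davis and Kahan [3] (see also Yu et al. [12]).

Draw $M_1$ independent copies of $z$ and, for each of them, $M_2$ fresh independent copies of $v$. Let $B_j$ be the average of $(D_If)(D_If)^T$ over the $j$th group, and put $\hat C=M_1^{-1}\sum_jB_j$. Write $\hat C=\hat U\hat\Lambda\hat U^T$ with decreasing eigenvalues. Let $\Lambda_1$ and $\hat\Lambda_2$ be the diagonal blocks that correspond to $U_1$ and $\hat U_2$.

**Theorem 4.1.** *Suppose that $\|D_If\|\le L$ and $\lambda_{d_1}>\lambda_{d_1+1}$. For every $\eta>0$ and $M_2\ge1$, with probability at least $1-L^4/(M_1\eta^2)$,*
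$$
\|\hat C-C\|\le\eta\qquad\text{and}\qquad\|U_1^T\hat U_2\|\le\frac{2\eta}{\lambda_{d_1}-\lambda_{d_1+1}} .
$$

*Proof.* The $B_j$ are independent, with mean $C$ and Frobenius norm $\|B_j\|_F\le L^2$. Hence $\mathrm E\|\hat C-C\|_F^2\le L^4/M_1$, and Chebyshev's inequality gives the first bound with the stated probability.

Assume that the first bound holds, and put $X=U_1^T\hat U_2$. Then
$$
\Lambda_1X=X\hat\Lambda_2+U_1^T(C-\hat C)\hat U_2 .
$$
Weyl's inequality states that the ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference. As $\hat C$ is positive semidefinite, it gives $\|\hat\Lambda_2\|\le\lambda_{d_1+1}+\eta$. Therefore
$$
\lambda_{d_1}\|X\|\le(\lambda_{d_1+1}+\eta)\|X\|+\eta ,
$$
and the second bound follows from $\|X\|\le1$. ∎

**Remark 4.2.** The choice $\eta=\epsilon'\lambda_1$ implies Theorem 4.4 of [13], without the independence of events assumed in its Lemma 4.2.

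An exponential tail is also available. McDiarmid [7] shows that if a function $\phi$ of $n$ independent variables changes by at most $c$ when one variable changes, then $P(\phi>\mathrm E\phi+s)\le e^{-2s^2/(nc^2)}$. Take $\phi=\|\hat C-C\|_F$, $n=M_1$ and $c=2L^2/M_1$. For $\tau>0$, both bounds of Theorem 4.1 then hold with $\eta=(1+\tau)L^2/\sqrt{M_1}$, with probability at least $1-e^{-\tau^2/2}$.

## 5. Examples

### 5.1. Example 1: Non-Gaussian Inputs

The GAS matrix is defined in [13] for every product distribution. We show that Eqn. (2.3) is false in that generality, even for smooth Lipschitz functions. The correction $\Delta$ in Theorem 3.2 therefore cannot be omitted.

Let $d=4$ and $d_1=1$. Let the $z_i$ be independent and uniform on $[-1.1,-0.9]\cup[0.9,1.1]$, and let $\Omega$ be the support of $z$. The vector $(z_2,z_3,z_4)$ lies in one of eight cubes centered at the points $s\in\{-1,1\}^3$. Call $s_1s_2s_3$ the sign of the cube. Let $o_1,o_2,o_3$ be the columns of the orthogonal matrix $O=I_3-\frac23\mathbf 1\mathbf 1^T$.

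If the cubes centered at $s$ and $s'$ have opposite signs, then $n=(s-s')/2\in\{-1,0,1\}^3$ has an odd sum. Hence, for every $k$,
$$
|o_k^T(s-s')|=\tfrac23\,|3n_k-2(n_1+n_2+n_3)|\ge\tfrac23 .
$$
On each cube, $o_k^Tx$ is within $1/6$ of its value at the center. So points in cubes of opposite sign differ by at least $1/3$ in *each* rotated coordinate.

Let $A_\pm$ be the union of the lines parallel to $o_1$, $o_2$ or $o_3$ that meet a cube of sign $\pm1$. For any two such lines, some rotated coordinate is constant on both. Thus $A_+$ and $A_-$ are at distance at least $1/3$. Mollify, with radius $1/10$, the function equal to $1$ within distance $1/6$ of $A_+$ and to $-1$ elsewhere. The result is a smooth function $h$ with bounded derivatives and $h=\pm1$ on $A_\pm$. Define
$$
f(z)=z_1+h(z_2,z_3,z_4).
$$

We have $D_If=(1,\xi_2,\xi_3,\xi_4)^T$, where
$$
\xi_i=\frac{\operatorname{sgn}v_i-\operatorname{sgn}z_i}{v_i-z_i}\prod_{j\in\{2,3,4\}\setminus\{i\}}\operatorname{sgn}z_j .
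$$
For $j\ge2$, negating $(z_j,v_j)$ preserves the distribution, fixes $\xi_j$, and negates the other two $\xi_i$. Hence $C=\operatorname{diag}(1,\lambda,\lambda,\lambda)$, with $\lambda\le\frac12(2/1.8)^2<1$.

Take $U=I$ and $\hat U=\operatorname{diag}(1,O)$. Then $U_1^T\hat U_2=0$, so every $\epsilon>0$ is allowed. Also $b=0$ and $\mathrm E\|Y\|^2=3\lambda$. Since $h$ is constant on each of the lines above, $D_{\hat U_2}f=0$, however the steps in Eqn. (2.1) are sampled. Consequently $C_{U,D}=-3\lambda$, and
$$
a^2+C_{U,D}=\epsilon^2+2\epsilon\sqrt{3\lambda}.
$$

Let $N_1=4$. The surrogate $\hat F_{sgt}=\hat F_{gas}=z_1$ satisfies Assumption 2.1 with $\kappa_1=1/2$. The left-hand side of Eqn. (2.3) equals $1$, while the right-hand side tends to $1/2$ as $\epsilon=\delta\to0$.

### 5.2. Example 2: An Oscillating Function

This example shows that $C_{U,D}$ cannot be deleted from the bound, even for Gaussian inputs. Let $z\sim\mathcal N(0,I_2)$, $d_1=1$, $f(z)=\sin(nz_1)$ and $\epsilon=\delta=1/n$, with $n\ge2$. Then $C=\operatorname{diag}(\lambda_1,0)$, and we take $U=I$. The density of $v_1-z_1$ is less than $1/2$, so
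$$
\lambda_1\le\frac12\int_{\mathbb R}\min(n^2,4/t^2)\,dt=4n .
$$
Let $\Omega'$ be the centered disc with $R^2=2\log n$, which has probability $1-\delta$. Then
$$
2R^2a^2+\kappa_2\le\frac{16\log n+8}{n}\to0 .
$$

Take $\hat U_1=(\sqrt{1-\epsilon^2},-\epsilon)^T$ and $\hat U_2=(\epsilon,\sqrt{1-\epsilon^2})^T$. Since $nz_1=\sqrt{n^2-1}\,\hat w_1+\hat U_2^Tz$, we obtain $\hat F_{gas}=e^{-1/2}\sin(\sqrt{n^2-1}\,\hat w_1)$. Therefore
$$
V=\mathrm E[f^2]-\mathrm E[\hat F_{gas}^2]\to\tfrac12(1-e^{-1})>0 .
$$
Choose $\hat F_{sgt}=\hat F_{gas}$, $N_1=n$ and $\kappa_1=n^{-1/2}$. Assumption 2.1 holds, but Eqn. (2.3) without $C_{U,D}$ fails for large $n$.

## 6. Conclusions

The error bound for the global active subspace method follows from one Cauchy–Schwarz estimate along a path in the unimportant subspace. The argument requires no derivatives of $f$. It replaces $\kappa_2$ by $\kappa_2/d$, and $1+N_1^{-1/2}$ by $(1+N_1^{-1})^{1/2}$. The Gaussian distribution is used only to identify the slopes along the path with the divided differences of the method. For other distributions the bound holds with the path slopes, and can fail without them.
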